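# Minimax bounds for learning to rank: Does the whole document list have to be read?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tewari and Chaudhuri showed that the number of queries needed to learn a linear ranker need not grow with the length $m$ of the document lists. Their algorithms read every list in full. We determine how much of this guarantee survives when only $k$ documents per query are read, as in negative sampling. For convex, permutation invariant, $\ell_\infty$-Lipschitz losses, the minimax excess risk from $n\ge\log^2m$ queries is of order
$$\min\Big\{1,\ \frac{m}{k\min\{k,\log n\}}\Big\}$$
whenever $k/m$ is bounded away from one. Skipping one percent of each long list therefore slows the rate from $n^{-1/2}$ to $1/\log n$, and with unlimited queries the error vanishes exactly when $k\gg\sqrt m$. For general Lipschitz losses, not even one document can be skipped. For smooth losses, the optimal error on long lists is of order $1/\log k$, whatever their length.

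## 1 Introduction

In query-level learning to rank, a training example consists of a query, a list of $m$ documents and their relevance labels. A scoring function is fitted by minimizing a surrogate loss of all $m$ scores. Long lists can make this expensive in two ways: more queries may be needed, and more documents may have to be processed for each query.

Earlier work addresses the first cost. The bounds of Lan et al. (2009) and Chapelle & Wu (2010) grow with $m$. Tewari & Chaudhuri (2015) showed that this growth largely disappears when the Lipschitz constant of the loss is measured in the $\ell_\infty$ norm. For convex losses they obtained excess risk $O(n^{-1/2})$ from $n$ queries, with no dependence on $m$.

This paper is about the second cost. The algorithms just mentioned read all $nm$ feature vectors, whereas practical systems often subsample each list. Can the guarantees be improved to cover a learner that reads only $k<m$ documents per query? Chen et al. (2010) analyzed document sampling for pairwise losses, which are averages and are easy to estimate from a sublist. For criteria that stress the top of the list, sampling introduces bias (Krichene & Rendle, 2020). Reddi et al. (2019) identified the modified loss that their sampling scheme minimizes and bounded its generalization error. That leaves open what can be achieved for the original loss.

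**Table 1.** Worst-case excess risk for permutation invariant losses. The second row assumes $k\le\rho(m-1)$ for a fixed $\rho<1$, and $n\ge\log^2m$. The third assumes $k\ge2$, $m\ge Ck^2$ and $n\ge\log^4k$.

| Loss | Whole lists (Tewari & Chaudhuri) | $k$ documents per list (this paper) |
|---|---|---|
| Lipschitz | $\tilde O(n^{-1/2})$ | At least $1/2$ for every $k<m$ |
| Lipschitz and convex | $O(n^{-1/2})$ | $\Theta\big(\min\{1,\ m/(k\min\{k,\log n\})\}\big)$ |
| Lipschitz and smooth | $\tilde O(n^{-1/2})$ or faster | $\Theta(1/\log k)$ |

Our first contribution (Proposition 1, Theorem 4) consists of lower bounds that hold for all adaptive learners, even with a single feature. Our second and main contribution (Theorem 5) is a non-adaptive learner that matches the convex lower bound up to a constant, for every convex invariant Lipschitz loss and in every dimension. Our third contribution (Theorem 10) is the optimal rate for smooth losses. Table 1 summarizes the results.

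The closest earlier results concern mixtures of counts. The quantity $k\min\{k,\log n\}$ appears in the estimation of binomial mixtures (Tian et al., 2017; Vinayak et al., 2019). Jana et al. (2020) used complex analysis to estimate the profile of a population of size $n$, sampled at rate $p$, with error $O(1/(p\log n))$, and proved this optimal for fixed $p$. In those problems each observation hides a single number, and our lower bound is of the same moment matching kind. The upper bound faces a further difficulty. A listwise loss depends on the whole histogram of scores, and that histogram changes with the scoring function. We show that this costs only a constant factor.

Proofs not given in the main text are in the appendix.

## 2 Preliminaries

An example is a pair $(X,y)$. The rows of $X\in\mathbb R^{m\times d}$ are document features of Euclidean norm at most $1$. The vector $y\in\{0,\dots,q-1\}^m$ gives each document one of $q\ge2$ relevance *grades*. A weight vector with $\|w\|_2\le1$ produces the scores $s=Xw\in[-1,1]^m$. For a loss $\phi(s,y)\ge0$, its risk is $L(w)=\mathbb E\,\phi(Xw,y)$.

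All our losses are defined for $s\in\mathbb R^m$ and have two properties:

- *Invariance:* $\phi(\pi s,\pi y)=\phi(s,y)$ for every permutation $\pi$.
- *Lipschitz continuity:* $|\phi(s,y)-\phi(s',y)|\le\|s-s'\|_\infty$.

A loss is *smooth* if also $\|\nabla_s\phi(s,y)-\nabla_s\phi(s',y)\|_1\le\|s-s'\|_\infty$. Other values of these constants are handled by rescaling.

A *$k$-learner*, where $1\le k\le m$, knows $\phi$ and receives $n\ge3$ iid examples. It sees all labels but reads at most $k$ rows of each feature matrix. It may randomize, choose rows adaptively and return to earlier examples. It outputs $\hat w$ in the unit ball and is evaluated on whole lists. For a class $\Phi$ of losses, define
$$\mathcal E_\Phi=\sup_{\phi\in\Phi,\ d\ge1}\ \inf_{k\text{-learners}}\ \sup_{\text{distributions}}\Big(\mathbb E L(\hat w)-\min_{\|w\|_2\le1}L(w)\Big).$$
We write $\mathcal E_{\rm lip}$, $\mathcal E_{\rm cvx}$ and $\mathcal E_{\rm sm}$ for all losses, convex losses and smooth losses. Each is at most $1$, since the learner may output $0$. Put
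$$\varepsilon_*=\min\Big\{1,\ \frac{m}{k\min\{k,\log n\}}\Big\}.$$

The averages of the $t$ largest and $t$ smallest entries of a vector $v$ are $\mathrm{top}_t(v)$ and $\mathrm{bot}_t(v)$. The indicator vector of a set $U$ is $\mathbf 1_U$, and $\mathbf 1$ is the vector of ones. Positive constants $c,C$ may change from line to line. They depend only on $q$ and, where it appears, on $\rho$.

## 3 Application to Specific Losses

Before giving the general results, we describe the two losses that turn out to be hardest in their classes. Both are defined for label vectors with exactly one nonzero entry, at position $j^*$. We set them to zero for other label vectors.

### 3.1 Application to the top-$t$ hinge loss

Up to scaling, the top-$t$ hinge loss of Lapin et al. (2015) is
$$\phi_t(s,y)=\tfrac12\Big(2+\mathrm{top}_t\big((s_j)_{j\ne j^*}\big)-s_{j^*}\Big)_+ .$$
It is convex, invariant and Lipschitz. With whole lists, $O(1/\varepsilon^2)$ queries therefore give excess risk $\varepsilon$, for every $t$ (Tewari & Chaudhuri, 2015, Theorem 5).

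Now suppose that a fixed fraction of each list is skipped. By Theorem 4 below, achieving a small excess risk $\varepsilon$ for every $t$ requires
$$k\ge c\sqrt{m/\varepsilon}\qquad\text{and}\qquad n\ge\exp\big(cm/(k\varepsilon)\big).$$
By Theorem 5, the same conditions with larger constants suffice when $n\ge\log^2m$. They also suffice for the normalized convex ordered weighted losses of Usunier et al. (2009) and Reddi et al. (2019).

### 3.2 Application to ListNet and softmax losses

The Lipschitz and smoothness constants of ListNet are at most $2$ (Tewari & Chaudhuri, 2015, Proposition 1). By Theorem 10, it can be learned from a total number of documents that does not depend on $m$. The rate in that theorem is attained by a close relative, the softmax loss with a margin:
$$\phi^\beta(s,y)=\frac1{\beta^2}\log\Big(1+\frac1{m-1}\sum_{j\ne j^*}e^{\beta(2+s_j-s_{j^*})}\Big),\qquad\beta\ge2.$$
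Its gradient has $\ell_1$ norm at most $2/\beta$. Its Hessian is the covariance form of a probability distribution on the $m$ documents, so $|u^\top\nabla^2\phi^\beta v|\le\|u\|_\infty\|v\|_\infty$. Hence $\phi^\beta$ is convex, Lipschitz and smooth.

## 4 Does the Whole List Have to Be Read?

### 4.1 Lipschitz continuity alone allows no saving

**Proposition 1.** *If $k<m$, then $\mathcal E_{\rm lip}\ge1/2$ for every $n$.*

*Proof.* Let $\chi(s)=\min_j|s_j|\cdot\prod_j\operatorname{sign}(s_j)$ and $\phi=(1+\chi)_+$. If $\chi(s)\chi(s')<0$, some coordinate changes sign, so $\|s-s'\|_\infty\ge|\chi(s)|+|\chi(s')|$. Since $|\chi|$ is Lipschitz, it follows that $\phi$ is Lipschitz.

Take $d=1$ and let $X$ be uniform on the sign vectors with product $+1$, or on those with product $-1$. Any $m-1$ rows have the same law in both cases, and hence so does $\hat w$. The two risks are $L_\pm(w)=1\pm\chi(w\mathbf 1)$. They sum to $2$, while $L_+(0)+L_-(1)=1$. The two excess risks therefore sum to at least $1$. ∎

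### 4.2 A lower bound for convex losses

We use the following form of Le Cam's argument.

**Lemma 2.** *Let $d=1$. Suppose two distributions have convex risks $L_\pm$ with $L_+(\frac12)-L_+(0)\ge\delta$ and $L_-(\frac12)-L_-(1)\ge\delta$, where $\delta>0$. If the two laws of $\hat w$ are within total variation distance $1/2$, then one of the two expected excess risks is at least $\delta/4$.*

*Proof.* By convexity, every $w\ge\frac12$ has excess risk at least $\delta$ under $L_+$, and every $w<\frac12$ has excess risk at least $\delta$ under $L_-$. Moreover, $\mathbb P_+(\hat w\ge\frac12)+\mathbb P_-(\hat w<\frac12)\ge\frac12$. ∎

On a binary vector with $N$ ones, $\mathrm{top}_t$ equals $\min\{N,t\}/t$. The next lemma says that low moments of $N$ cannot resolve the corner of this function. It combines a theorem of Paturi (1992) with the duality between polynomial approximation and indistinguishability (see Bogdanov et al., 2016).

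**Lemma 3.** *There is an absolute constant $C_1\ge2$ with the following property. Let $\rho<1$ and let $\ell,M$ be integers with $1\le\ell\le\rho M$. Then there are an integer $1\le t\le\min\{M,\lceil C_1\ell^2/M\rceil\}$ and distributions $P_\pm$ on $\{0,\dots,M\}$ with the same first $\ell$ moments such that*
$$\mathbb E_+\min\{N,t\}-\mathbb E_-\min\{N,t\}\ge c(\rho)>0.$$

**Theorem 4.** *Fix $\rho<1$. If $k\le\rho(m-1)$, then $\mathcal E_{\rm cvx}\ge c\,\varepsilon_*$. The bound is attained with $d=1$ by a top-$t$ hinge loss, where $t$ depends on $m,k,n$.*

*Proof.* Let $m'=m-1$ and $\ell_0=\lceil A\log n\rceil$, where $A$ is a large constant depending on $\rho$. Set
$$(\ell,M)=\begin{cases}(k,\ m')&\text{if }k\le\ell_0,\\ \big(\ell_0,\ \lceil\sqrt\rho\,\ell_0m'/k\rceil\big)&\text{otherwise.}\end{cases}$$
In both cases $M\le m'$, $\ell\le\sqrt\rho M$ and $\ell^2/M\le k\ell/(\sqrt\rho\,m')$. Lemma 3, applied with $\sqrt\rho$, gives $P_\pm$ and $t\le C/\varepsilon_*$.

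Let the first document be the only relevant one. Among the other $m'$ documents, choose $M$ uniformly at random and call them *slots*. Draw $N\sim P_\pm$ and give feature $1$ to $N$ random slots. Give feature $0$ to all other irrelevant documents. The relevant document has feature
$$b=\frac{\mathbb E_+\min\{N,t\}+\mathbb E_-\min\{N,t\}}{2t}\in[0,1].\tag{1}$$
For $w\in[0,1]$, the risks under $\phi_t$ are $L_\pm(w)=1\pm\gamma w$ with $\gamma\ge c/t$.

It remains to check the total variation condition of Lemma 2. Fix the learner's random seed, and also tell it whether each document it reads is a slot. Given $N$, the probability of a feature pattern on $j$ specified slots is a polynomial in $N$ of degree $j$. So every transcript containing at most $\ell$ slots per example has the same probability under both distributions.

If $k\le\ell_0$, these are all the transcripts. Otherwise, note that given the past, the unread slots form a uniformly random subset of the unread irrelevant documents. The number of slots read in one example is thus dominated by a hypergeometric variable of mean $kM/m'\le\sqrt\rho\,\ell+1$. Chernoff's bound applies to such variables (Hoeffding, 1963). For large $A$, the count exceeds $\ell$ with probability at most $e^{-c\ell}\le1/(2n)$. A union bound over the examples completes the proof. ∎

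## 5 Optimal Bounds for Convex Losses

We now show that no convex loss is harder than the top-$t$ hinge.

**Theorem 5.** *If $n\ge\log^2m$, then $\mathcal E_{\rm cvx}\le C\varepsilon_*$ for every $k\le m$.*

Fix a convex loss and a label vector $y$, and put $f(s)=\phi(s,y)-\phi(0,y)$. Then $|f|\le1$ on $[-1,1]^m$. Our aim is to estimate $f(s)$ from a random sublist with bias $O(1/T)$, where $T$ is a power of two.

### 5.1 What a convex loss depends on

For each *level* $l=0,\dots,\log_2T$, split $[-1,1)$ into $2^l$ equal half-open intervals. Let $\Gamma$ be the set of the $T$ left endpoints at the last level.

Each grade and each of these intervals $I=[a,a+|I|)$ define two *statistics*. On a document of that grade with score $v\in I$, they equal $(v-a)/|I|$ and $1-(v-a)/|I|$. On all other documents they vanish. Write $\psi_{ij}$ for the value of statistic $i$ on document $j$, and $l(i)$ for its level. Level $l$ has $2q2^l$ statistics, which sum to $1$ on every document. Define
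$$\alpha_i(s)=\Big(\sum_j\psi_{ij}\Big)^{1/2},\qquad \|u\|_*=\max_i2^{-3l(i)/4}|u_i|.$$
Finally, let $\mathrm{ext}(s)$ record, for each grade, the multiset of its $T$ largest scores and the multiset of its $T$ smallest scores. If a grade has fewer than $T$ documents, both contain all its scores.

**Lemma 6.** *Let $s,s'\in\Gamma^m$ satisfy $\mathrm{ext}(s)=\mathrm{ext}(s')$, and let $\Delta=\|\alpha(s)-\alpha(s')\|_*$. Then*
$$|f(s)-f(s')|\le C(\Delta+\Delta^2)/\sqrt T.$$

So it suffices to know the extremes exactly and the square roots of the counts approximately. The use of square roots is suggested by quantum amplitude estimation (Brassard et al., 2002), although our argument is classical.

### 5.2 Estimation from a sublist

Let $S$ contain each document independently with probability $p\in(0,1]$. For $G:\mathbb C^m\to\mathbb C$, consider the inversion estimator, in the style of Goodman (1949),
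$$\widehat G=\sum_{U\subseteq S}G(\mathbf 1_U)\,p^{-|U|}(1-1/p)^{|S|-|U|}.$$
Its variance is controlled by the growth of $G$. Say that an entire function $G$ has *type* $(a,\theta)$ if there is $\tau\in\mathbb R_+^m$ with $\|\tau\|_2\le\theta$ such that
$$|G(\mathbf 1+x)|\le a\exp\Big(\sum_j\tau_j|x_j|\Big)\qquad\text{for all }x\in\mathbb C^m.$$
A product of functions of types $(a,\theta)$ and $(a',\theta')$ has type $(aa',\theta+\theta')$.

**Lemma 7.** *If $G$ has type $(a,\theta)$, then $\mathbb E\widehat G=G(\mathbf 1)$ and $\mathbb E|\widehat G|^2\le a^2e^{23\theta^2/p}$.*

In Appendix D we approximate $f$, through the summary of Lemma 6, by a sum of such functions with $\theta=O(\sqrt T)$. This gives the key estimate.

**Proposition 8.** *There is a real-valued function $h(S,s_S,y)$, depending also on $\phi,T,p$, such that for all $s\in[-1,1]^m$,*
$$|\mathbb Eh-f(s)|\le C/T\qquad\text{and}\qquad\mathbb Eh^2\le e^{C_0T/p}.$$
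*The constants $C,C_0$ depend only on $q$.*

### 5.3 From estimation to learning

The estimator $h$ is not Lipschitz in the scores. To obtain uniform convergence we add Gaussian noise to $w$, as in Langford & Shawe-Taylor (2002).

*Proof of Theorem 5.* Put $p=k/(2m)$, $\ell=\min\{k,\log n\}$ and $\varepsilon=m/(k\ell)$. Note that $\varepsilon\ge1/k$ and $\varepsilon\ge1/\log n$. Let $T\ge1$ be the largest power of two with $C_0T/p\le\ell/20$. If there is none, then $\varepsilon\ge c$ and the claim is trivial. Otherwise $h$ has bias at most $C\varepsilon$, and $\mathbb Eh^2\le e^{\ell/20}$.

We modify $h$ in three ways.

1. Replace it by $0$ when $|S|>k$. This event has probability at most $e^{-k/6}$. By Cauchy–Schwarz, the bias grows by at most $e^{-k/20}\le C\varepsilon$.
2. Clip its value to $[-B,B]$, where $B=n^{1/8}$. The bias grows by at most $\mathbb Eh^2/B\le n^{-3/40}\le C\varepsilon$.
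3. Extend it to all real scores by first clipping them to $[-1,1]$.

For example $i$, the learner draws $S_i$ and reads those rows if $|S_i|\le k$. For every $v\in\mathbb R^d$, it can then evaluate the modified estimator at the scores $X^{(i)}v$. Call the result $h_i(v)$. With $g\sim N(0,I_d)$ and $\sigma=n^{-5/16}$, the learner minimizes the continuous function
$$H(w)=\frac1n\sum_{i=1}^n\mathbb E_g\,h_i(w+\sigma g)$$
over the unit ball. We have $\sigma\,\mathbb E\|Xg\|_\infty\le\sigma\sqrt{2\log(2m)}\le Cn^{-1/16}\le C\varepsilon$. Hence
$$|\mathbb EH(w)-(L(w)-L(0))|\le C\varepsilon\qquad\text{for all }\|w\|_2\le1.\tag{2}$$

Let $Z(v)=\frac1n\sum_i(h_i(v)-\mathbb Eh_i(v))$. The relative entropy of $N(w,\sigma^2I)$ with respect to $N(0,\sigma^2I)$ is at most $1/(2\sigma^2)$. For every real $\lambda$, the Donsker–Varadhan inequality gives
$$\sup_{\|w\|_2\le1}\lambda\big(H(w)-\mathbb EH(w)\big)\le\frac1{2\sigma^2}+\log\mathbb E_ge^{\lambda Z(\sigma g)}.$$
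By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $\lambda^2B^2/(2n)$. Optimizing over each sign of $\lambda$ yields
$$\mathbb E\sup_{\|w\|_2\le1}\pm\big(H(w)-\mathbb EH(w)\big)\le\frac B{\sigma\sqrt n}=n^{-1/16}\le C\varepsilon.$$
Together with (2), this bounds the excess risk of the minimizer by $C\varepsilon$. ∎

## 6 Extension to Smooth Losses

The definition of smoothness does not say that a small set of documents has little influence on the loss. Combined with invariance, however, it forces this. The halving step in the next proof comes from the work of Wells (1969) on smooth functions on the Banach space $c_0$. Write $N_s(v)=|\{j:s_j\ge v\}|$.

**Lemma 9.** *Let $f:\mathbb R^m\to\mathbb R$ be symmetric, Lipschitz and smooth. Let $s,s'\in[-1,1]^m$ satisfy $\sup_v|N_s(v)-N_{s'}(v)|\le\delta m$, where $0<\delta\le1$. Then $|f(s)-f(s')|\le C/\log(e/\delta)$.*

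*Proof.* Let $J\ge1$ be the largest integer with $12J^22^J\delta\le1$. If there is none, the claim is trivial. Round both vectors down to the grid $J^{-1}\mathbb Z\cap[-1,1]$. This costs $2/J$ in total, and the counting functions still differ by at most $r=\lfloor\delta m\rfloor$.

The grid has at most $3J$ points. So some grid value $a$ occurs at least $m/(3J)-2r\ge3J2^Jr$ times in both vectors. For each grid point $b$, reserve a separate group of $2^Jr$ coordinates equal to $a$.

Perform $J$ rounds, acting on all groups at once. In each round, move half of the group for $b$ by $(b-a)/J$ and the other half by $-(b-a)/J$. Keep only the first half in the group. By symmetry, equal coordinates have equal partial derivatives, so the move is orthogonal to $\nabla f$. It therefore changes $f$ by at most $\frac12(2/J)^2$. Applying this procedure to both vectors costs $4/J$ in total.

Call the results $u$ and $u'$. Each contains at least $r$ copies of every grid point. The same values were removed from and added to both vectors. Thus $|N_u-N_{u'}|\le r$, and the difference vanishes outside $(-1,1]$. For $v\in(-1,1]$, there is a grid point in $[v-1/J,v)$. It follows that $N_u(v)\le N_{u'}(v-1/J)$ for all $v$, and likewise with $u,u'$ exchanged. The sorted versions of $u,u'$ are therefore within $1/J$ in $\ell_\infty$. Altogether, $|f(s)-f(s')|\le7/J$. ∎

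A random sublist has nearly the same score distribution as the whole list, so Lemma 9 lets the learner use one in place of the other. Convexity is not needed.

**Theorem 10.** *For all $k\le m$,*
$$\mathcal E_{\rm sm}\le\frac C{\log(2k)}+C\log n\sqrt{\frac{\log(kn)}n}.$$
*If $m\ge Ck^2$, then $\mathcal E_{\rm sm}\ge c/\log(2k)$ for every $n$. The lower bound is attained with $d=1$ by one of the convex losses $\phi^\beta$.*

## 7 Conclusion

The length-independent rates of Tewari and Chaudhuri cannot be retained, over their loss classes, once a fixed fraction of each list goes unread. For convex losses we found the exact price, which includes a threshold at $\sqrt m$ documents per query. For smooth losses, $\exp(\Theta(1/\varepsilon))$ documents per query are necessary and sufficient for error $\varepsilon$ on arbitrarily long lists. All our lower bounds use one feature, so they apply equally under $\ell_1$ regularization.

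The learner of Theorem 5 is not computationally efficient, and it would be interesting to find one that is. We have also not determined the rate when $k/m\to1$, or whether the condition $n\ge\log^2m$ can be dropped.

## References

Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

Brassard, G., Høyer, P., Mosca, M., and Tapp, A. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305, 2002.

Chapelle, O. and Wu, M. Gradient descent optimization of smoothed information retrieval metrics. *Information Retrieval*, 2010.

Chen, W., Liu, T.-Y., and Ma, Z. Two-layer generalization analysis for ranking using Rademacher average. *NIPS*, 2010.

Goodman, L. On the estimation of the number of classes in a population. *Annals of Mathematical Statistics*, 1949.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

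Jana, S., Polyanskiy, Y., and Wu, Y. Extrapolating the profile of a finite population. *COLT*, 2020.

Kahn, J., Linial, N., and Samorodnitsky, A. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.

Krichene, W. and Rendle, S. On sampled metrics for item recommendation. *KDD*, 2020.

Lan, Y., Liu, T.-Y., Ma, Z., and Li, H. Generalization analysis of listwise learning-to-rank algorithms. *ICML*, 2009.

Langford, J. and Shawe-Taylor, J. PAC-Bayes and margins. *NIPS*, 2002.

Lapin, M., Hein, M., and Schiele, B. Top-k multiclass SVM. *NIPS*, 2015.

Paturi, R. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.

Reddi, S., Kale, S., Yu, F., Holtmann-Rice, D., Chen, J., and Kumar, S. Stochastic negative mining for learning with large output spaces. *AISTATS*, 2019.

Sherstov, A. Algorithmic polynomials. *STOC*, 2018.

Tewari, A. and Chaudhuri, S. Generalization error bounds for learning to rank: Does the length of document lists matter? *ICML*, 2015. arXiv:1603.01860.

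Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. *NIPS*, 2017.

Usunier, N., Buffoni, D., and Gallinari, P. Ranking with ordered weighted pairwise classification. *ICML*, 2009.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

Wells, J. Differentiable functions on $c_0$. *Bulletin of the AMS*, 1969.

## Appendix

### A Proof of Lemma 3

We use the following case of the theorem of Paturi (1992). There is an absolute constant $c_0>0$ such that, for integers $M'\ge1$ and $0\le a\le M'/2$, every polynomial within $1/3$ of the indicator of $\{a\}$ on $\{0,\dots,M'\}$ has degree at least $c_0\sqrt{M'(a+1)}$.

It suffices to choose $t$ so that every polynomial $u$ of degree at most $\ell$ satisfies
$$\delta:=\max_{N\in\{0,\dots,M\}}|u(N)-\min\{N,t\}|\ge c.$$
Indeed, linear programming duality then gives a signed measure of total variation norm $1$ that annihilates these polynomials and integrates $\min\{N,t\}$ to at least $c$. Twice its positive and negative parts are $P_\pm$.

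Put $M'=M-2$, $a=t-1$ and $v(N)=2u(N+1)-u(N)-u(N+2)$. On $\{0,\dots,M'\}$, the polynomial $v$ is within $4\delta$ of the indicator of $\{a\}$. If $\ell=1$, take $t=1$. Then $v=0$ and $\delta\ge1/4$.

Otherwise $\deg v\le\ell-2$ and $M'\ge M/3\ge1$. Take
$$t=\min\Big\{\big\lceil\ell^2/(c_0^2M')\big\rceil,\ \lfloor M/2\rfloor\Big\},$$
which obeys the stated bound with $C_1=\max\{2,3/c_0^2\}$. If the first term attains the minimum, Paturi's theorem gives $4\delta>1/3$.

In the remaining case $a=\lfloor M'/2\rfloor$. Let $r$ be the largest odd integer with $2r\le M-\ell+1$. Then $r\ge1$ and $4r\ge2r+2\ge M-\ell\ge(1-\rho)M$. With $\mathrm{Ch}_r$ the Chebyshev polynomial, define
$$R(N)=\Big(\frac{\mathrm{Ch}_r(x)}{rx}\Big)^2,\qquad x=\frac{N-a}M.$$
This polynomial has degree $2r-2$ and $R(a)=1$. At the other points of $\{0,\dots,M'\}$, it satisfies $0\le R(N)\le16/((1-\rho)^2(N-a)^2)$. Since $\deg(Rv)<M'$,
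$$\sum_{N=0}^{M'}(-1)^N\binom{M'}NR(N)v(N)=0.$$
The binomial coefficient is largest at $a$. Hence
$$1-4\delta\le|v(a)|\le4\delta\cdot\frac{16\pi^2}{3(1-\rho)^2},$$
and $\delta\ge c(\rho)$. ∎

### B Proof of Lemma 6

Let $\Lambda$ be the largest absolute difference between $s$ and $s'$ in any $\mathrm{top}_t$ or $\mathrm{bot}_t$, computed within any one grade. We first show that $|f(s)-f(s')|\le\Lambda$.

Take a subgradient $g$ of $f$ at $s$, so that $\|g\|_1\le1$. Permute $s'$ within each grade so that it is ordered like $g$. This does not change $f(s')$. Within a grade, write
$$g=\int_0^\infty\big(\mathbf 1_{\{g>\lambda\}}-\mathbf 1_{\{g<-\lambda\}}\big)\,d\lambda.$$
A set $A=\{g>\lambda\}$ carries the $|A|$ largest entries of $s'$ in that grade, so $\sum_{j\in A}(s_j-s'_j)\le|A|\Lambda$. Similarly, $\sum_{j\in A}(s'_j-s_j)\le|A|\Lambda$ for $A=\{g<-\lambda\}$. Integrating and summing over grades gives $f(s)-f(s')\le\langle g,s-s'\rangle\le\Lambda$. The reverse inequality is symmetric.

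Now restrict $s,s'$ to one grade. For $t\le T$, their top and bottom averages agree. For $t>T$, use
$$\mathrm{top}_t(v)=\min_u\Big\{u+\frac1t\sum_j(v_j-u)_+\Big\},$$
where the minimum is attained at the $t$-th largest entry. Taking $u\in\Gamma$ to be the $t$-th largest entry of $s'$ gives
$$\mathrm{top}_t(s)-\mathrm{top}_t(s')\le\frac1t\sum_j\big[(s_j-u)_+-(s'_j-u)_+\big].$$

Partition $[u+2/T,1)$ into dyadic intervals whose lengths strictly increase from left to right. There is at most one at each level. On the closure of such an interval $I$, we have $0\le v-u\le2|I|$. So if $I$ has level $l$, the function $(v-u)\mathbf 1_{\{v\in I\}}$ is a combination of its two statistics with coefficients in $[0,4\cdot2^{-l}]$.

Fewer than $t$ entries of $s'$ exceed $u$. Each of these statistics therefore has $\alpha_i(s')\le\sqrt t$, and
$$\alpha_i(s)^2-\alpha_i(s')^2\le2\sqrt t\,2^{3l/4}\Delta+2^{3l/2}\Delta^2.$$
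Consequently,
$$\mathrm{top}_t(s)-\mathrm{top}_t(s')\le\frac8t\sum_{l=0}^{\log_2T}\big(2\sqrt t\,2^{-l/4}\Delta+2^{l/2}\Delta^2\big)\le\frac{C(\Delta+\Delta^2)}{\sqrt T}.$$
Exchanging $s$ and $s'$ gives the other sign. For $\mathrm{bot}_t$, let $u$ be the $t$-th smallest entry and use $(u-v)_+$. Partition $[-1,u)$ into dyadic intervals whose lengths strictly increase away from $u$. The same calculation applies. ∎

### C Proof of Lemma 7

Let $\tilde G$ be the multilinear polynomial that agrees with $G$ on $\{0,1\}^m$. Then $\widehat G=\tilde G(\mathbf 1_S/p)$.

Expand $G(\mathbf 1+x)=\sum_\mu c_\mu x^\mu$. Cauchy's estimate with radii $\mu_j/\tau_j$, taking limits when $\mu_j$ or $\tau_j$ vanishes, gives
$$|c_\mu|\le a\prod_{j:\mu_j>0}(e\tau_j/\mu_j)^{\mu_j}\le a\prod_j\frac{(e\tau_j)^{\mu_j}}{\mu_j!}.$$
For $x_j\in\{-1,0\}$ and $\mu_j\ge1$, we have $x_j^{\mu_j}=(-1)^{\mu_j-1}x_j$. Therefore
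$$\tilde G(\mathbf 1+x)=\sum_Ub_U\prod_{j\in U}x_j,\qquad b_\emptyset=G(\mathbf 1),\qquad|b_U|\le a\prod_{j\in U}(e^{e\tau_j}-1).$$
The coordinates of $x=\mathbf 1_S/p-\mathbf 1$ are independent and centered, with variance at most $1/p$. Hence $\mathbb E\widehat G=G(\mathbf 1)$ and
$$\mathbb E|\widehat G|^2\le a^2\prod_j\Big(1+\frac{(e^{e\tau_j}-1)^2}p\Big)\le a^2\prod_j\big(1+(e^{e\tau_j}-1)^2\big)^{1/p}.$$
Finally, $1+(e^u-1)^2\le e^{3u^2}$ for $u\ge0$. For $u\le1$, this follows from $(e^u-1)^2\le3u^2$. For $u\ge1$, the left side is at most $e^{2u}$. Since $3e^2<23$, the lemma follows. ∎

### D Proof of Proposition 8

Round every score down to $\Gamma$. This changes $f$ by at most $2/T$, so we may assume $s\in\Gamma^m$. We construct an entire function $G_s$ with three properties.

**(a)** For every $U$, the value $G_s(\mathbf 1_U)$ is real and depends on $s$ only through $s_U$.

**(b)** $|G_s(\mathbf 1)-f(s)|\le C/T$.

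**(c)** $G_s$ is a finite sum of functions of types $(a_i,C\sqrt T)$, with $\sum_ia_i\le e^{CT}$.

By (a), $h=\widehat{G_s}$ can be computed from $(S,s_S,y)$. Its bias and second moment are then as claimed, by Lemma 7, linearity and the triangle inequality in $L^2$.

Write $\operatorname{sinc}u=\sin(u)/u$, and take square roots with nonnegative real part. For complex $u,x$ and real $a>0$, we will use
$$|\operatorname{sinc}u|\le e^{|\operatorname{Im}u|}\min\{1,1/|u|\},\qquad|\sqrt{a+x}-\sqrt a|\le|x|/\sqrt a.\tag{3}$$

#### D.1 Smoothing the counts

Let $\eta$ be any candidate value of $\mathrm{ext}$. For a real vector $u$ indexed by the statistics, let $|u|$ denote its coordinatewise absolute value. Define $F_\eta(u)=f(s')$, where $s'$ minimizes $\big\||u|-\alpha(s')\big\|_*$ over the vectors in $\Gamma^m$ with $\mathrm{ext}(s')=\eta$. Ties are broken in a fixed order, and $F_\eta=0$ if there is no such vector.

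Let $\xi_i$ be independent with density $\nu$ proportional to $\operatorname{sinc}^{12}$. Set
$$\omega_i=\sqrt T\,2^{-5l(i)/8},\qquad\zeta_i=\xi_i/\omega_i,\qquad K_\eta(u)=\mathbb EF_\eta(u+\zeta).$$
Then $|K_\eta|\le1$ on real vectors. Since $\mathbb E\xi_i^{10}<\infty$,
$$\mathbb E\big(\sqrt T\|\zeta\|_*\big)^{10}\le\sum_l2q2^l\,2^{-10l/8}\,\mathbb E\xi_1^{10}\le C.$$
For $\eta=\mathrm{ext}(s)$ and $u=\alpha(s)+\zeta$, the vector $s$ itself competes in the minimization. The minimizer therefore satisfies $\|\alpha(s')-\alpha(s)\|_*\le2\|\zeta\|_*$. Lemma 6 now gives
$$|K_{\mathrm{ext}(s)}(\alpha(s))-f(s)|\le C/T.\tag{4}$$

The formula $K_\eta(u)=\int F_\eta(v)\prod_i\omega_i\nu(\omega_i(v_i-u_i))\,dv$ extends $K_\eta$ to an entire function. There are at most $4qT$ statistics, so (3) gives
$$|K_\eta(u)|\le e^{CT}\exp\Big(12\sum_i\omega_i|\operatorname{Im}u_i|\Big).$$
The function $K_\eta$ is even in each coordinate. Consequently,
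$$V_\eta(z)=K_\eta\Big(\Big(\sqrt{\textstyle\sum_jz_j\psi_{ij}}\Big)_i\Big)$$
is entire in $z\in\mathbb C^m$. Statistics with $\alpha_i(s)=0$ vanish on every document, and we omit them from the sums below. By (3), $|V_\eta(\mathbf 1+x)|\le e^{CT}\exp(\sum_j\tau_j|x_j|)$, where $\tau_j=12\sum_i\omega_i\psi_{ij}/\alpha_i(s)$.

The statistics of one level sum to $1$ on each document. Jensen's inequality thus gives
$$\sum_j\Big(\sum_{i:l(i)=l}\frac{\psi_{ij}}{\alpha_i(s)}\Big)^2\le\sum_{i:l(i)=l}\frac{\sum_j\psi_{ij}}{\alpha_i(s)^2}\le2q2^l.$$
Summing over levels, $\|\tau\|_2\le C\sqrt T\sum_l2^{-l/8}\le C\sqrt T$. So every $V_\eta$ has type $(e^{CT},C\sqrt T)$.

#### D.2 Selecting the extremes

We use a function with prescribed zeros and a rapidly decaying factor, a device from polynomial approximation (Kahn et al., 1996; Sherstov, 2018):
$$Q(r)=\prod_{i=1}^T\Big(1-\frac ri\Big)\cdot\operatorname{sinc}^{8T}\big(4\sqrt{r/T}\big).$$
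It is entire, with $Q(0)=1$ and $Q(1)=\dots=Q(T)=0$. The product has modulus at most $(T+|r|)^T/T!\le e^T(1+|r|/T)^T$. Together with (3), this gives
$$|Q(r)|\le e^{17(T+|r|)}\qquad(r\in\mathbb C).\tag{5}$$

For real $r>T$ we need a sharper bound. Let $u_0=4\sqrt{r/T}$, $u=4\sqrt{(r+x)/T}$ and $\delta=4|x|/\sqrt{rT}$. Then $|u-u_0|\le\delta$, so $1+u_0\le(1+|u|)e^\delta$. Hence
$$|\operatorname{sinc}u|\le\frac{2e^\delta}{1+|u|}\le\frac{2e^{2\delta}}{u_0}.$$
At $r+x$, the product has modulus at most $(2er/T)^Te^{T|x|/r}$. Combining the two bounds,
$$|Q(r+x)|\le\kappa_r\,e^{65\sqrt{T/r}\,|x|},\qquad\kappa_r=\Big(\frac{2er}T\Big)^T\Big(\frac T{4r}\Big)^{4T}.\tag{6}$$

Fix a nonempty grade and rank its documents by score, breaking ties by index. Let $T'$ be the smaller of $T$ and the size of the grade. For a set $A$ of $T'$ documents of the grade, let $R(A)$ consist of the documents of the grade that lie outside $A$ and outrank the lowest member of $A$. Put $r(A)=|R(A)|$ and
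$$W_A(z)=\prod_{j\in A}z_j\cdot Q\Big(\sum_{j\in R(A)}z_j\Big).$$
The first factor has type $(1,\sqrt T)$. We distinguish two cases.

*Sets with $r(A)\le T$.* These lie within the top $2T$ documents, so there are at most $4^T$ of them. By (5), each $W_A$ has type $(e^{CT},C\sqrt T)$. The true top set is the only one with $r(A)=0$, and it has $W_A(\mathbf 1)=1$. All the others have $W_A(\mathbf 1)=0$.

*Sets with $r(A)=r>T$.* In (6), the exponent $65\sqrt{T/r}$ applies to exactly $r$ coordinates, so $W_A$ has type $(\kappa_r,C\sqrt T)$. The lowest member of $A$ has rank $T'+r$. There are thus at most $\binom{r+T}T\le(2er/T)^T$ such sets. Therefore
$$\sum_{A:\,r(A)>T}\kappa_{r(A)}\le\Big(\frac{e^2}{64}\Big)^T\sum_{r>T}\Big(\frac Tr\Big)^{2T}\le T8^{-T}\le\frac1T.\tag{7}$$

The bottom of the grade is treated in the same way, with the order reversed.

#### D.3 Combining the two parts

Let $\mathbf A$ range over all choices of one candidate top set and one candidate bottom set in each nonempty grade. Let $\eta(\mathbf A)$ record the multisets of scores in the chosen sets. Define
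$$G_s(z)=\sum_{\mathbf A}V_{\eta(\mathbf A)}(z)\prod_{A\in\mathbf A}W_A(z).$$

At $z=\mathbf 1_U$, a term vanishes unless all its sets lie in $U$. For the remaining terms, $s_U$ determines $\eta(\mathbf A)$, the counts $|R(A)\cap U|$ and the sums $\sum_{j\in U}\psi_{ij}$. This proves (a).

At $z=\mathbf 1$, the true extreme sets contribute $K_{\mathrm{ext}(s)}(\alpha(s))$. By (7), the other terms have total absolute value at most $(1+1/T)^{2q}-1\le C/T$. With (4), this proves (b).

Each term has at most $2q+1$ factors, each with second type parameter $C\sqrt T$. The first parameters of the terms sum to at most $e^{CT}(4^Te^{CT}+1)^{2q}$. This proves (c). ∎

### E Proof of Theorem 10

*Upper bound.* We may assume $k'=\lfloor k/q\rfloor\ge1$. Read in full every grade with at most $k'$ documents. In each larger grade, split the positions into $k'$ groups whose sizes differ by at most one. Overwrite each group with copies of one document, drawn independently and uniformly from that grade. Call the resulting matrix $\tilde X$. At most $k$ rows have been read.

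Fix $w$ and one of the larger grades. Each group is at most a fraction $2/k'$ of the grade. Apply the Dvoretzky–Kiefer–Wolfowitz inequality separately to the groups of each of the two sizes. It shows that the distribution functions of the original and overwritten scores have expected uniform distance at most $C/\sqrt{k'}$. By Markov's inequality, the distance exceeds $k'^{-1/4}$ with probability at most $Ck'^{-1/4}$. Applying Lemma 9 to one grade at a time gives
$$|\mathbb E\phi(\tilde Xw,y)-L(w)|\le C/\log(2k)\qquad\text{for all }\|w\|_2\le1.\tag{8}$$

Given $y$, the loss $\phi(\tilde Xw,y)$ is an $\ell_\infty$-Lipschitz function of at most $k$ scores. After subtracting $\phi(0,y)$, it is bounded by $1$ in absolute value. Tewari & Chaudhuri (2015, Proposition 7 and Corollary 8) show that such a loss class has Rademacher complexity $O(\log n\sqrt{\log(kn)/n})$. Empirical risk minimization on the overwritten lists therefore has expected excess risk of this order for the overwritten problem. Combining this with (8) proves the upper bound.

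*Lower bound.* Let $M=\lceil C_1k^2\rceil$ and assume $m-1\ge M$. Lemma 3, with $\ell=k$ and $\rho=1/2$, gives $t=1$ and distributions $P_\pm$ with
$$\gamma:=\mathbb P_+(N\ge1)-\mathbb P_-(N\ge1)\ge c.$$
Draw $N\sim P_\pm$ and a uniformly random string of $M$ bits with $N$ ones. Use each bit as the feature of $\lfloor(m-1)/M\rfloor$ irrelevant documents, and give the remaining irrelevant documents feature $0$. The relevant document has the feature $b$ from (1). Reading $k$ documents reveals at most $k$ bits, and these have the same law under both distributions. Hence so does $\hat w$.

For $w\in[0,1]$, put $u(w)=2+w(\min\{N,1\}-b)\ge1$. The largest exponent in the sum defining $\phi^\beta$ is $\beta u(w)$. It is attained by at least a fraction $1/(2M)$ of the irrelevant documents. Thus
$$\beta u(w)-\log(2M)\le\beta^2\phi^\beta(Xw,y)\le\beta u(w)+\log2.$$
Since $\mathbb E_\pm u(w)=2\pm\gamma w/2$, both differences in Lemma 2 are at least
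$$\beta^{-2}\big(\beta\gamma/4-\log(4M)\big).$$
Take $\beta=8\log(4M)/\gamma\ge2$. The last expression becomes $\gamma/(8\beta)\ge c/\log(2k)$, and Lemma 2 completes the proof. ∎
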